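# Nonexpansive Mappings That No Bregman Distance Makes Relatively Nonexpansive

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hybrid Bregman methods require Bregman relatively nonexpansive mappings. We ask whether a nonexpansive mapping with a fixed point can always be given this property by choosing a strictly convex, Gâteaux differentiable function to suit it. For a real Banach space $E$ of dimension at least three, and mappings from closed convex subsets of $E$ into $E$, we prove that this is always possible if and only if $E$ is a Hilbert space. In every dimension, Hilbert spaces are also the only ones in which any two nonexpansive self-mappings with a common fixed point share such a function. For $1<p<\infty$, $p\neq2$, we give a polytope with five vertices that is the fixed point set of nonexpansive self-mappings of $\ell_p^3$, none of which admits such a function. In contrast, an explicit function works for each nonexpansive self-mapping of a uniformly convex, uniformly smooth space whose fixed point set is a nonempty affine subspace.

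**Keywords:** nonexpansive mapping; Bregman relatively nonexpansive mapping; Bregman distance; hybrid method; characterization of Hilbert spaces

**MSC:** 47H09; 46C15; 47J25; 52A21

## 1. Introduction

Let $E$ be a real Banach space, $C$ a nonempty closed convex subset of $E$, and $T:C\to E$ a mapping whose fixed point set $F(T)$ is nonempty. Methods for finding a point of $F(T)$ commonly rest on one of two hypotheses. The first is that $T$ is nonexpansive:

$$\|Tx-Ty\|\le\|x-y\|,\qquad \forall x,y\in C. \tag{1}$$

The second involves the Bregman distance $D_f$ of a convex function $f$:

$$D_f(z,Tx)\le D_f(z,x),\qquad \forall x\in C,\ z\in F(T). \tag{2}$$

In 2003, Nakajo and Takahashi [1] proved the strong convergence of the following scheme for a nonexpansive $T:C\to C$ in a Hilbert space, with $0\le\alpha_n\le\alpha<1$:

$$\begin{cases}u_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\\ C_n=\{z\in C:\|u_n-z\|\le\|x_n-z\|\},\\ Q_n=\{z\in C:\langle x_0-x_n,z-x_n\rangle\le0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0.\end{cases}$$

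In other spaces, the inequality in $C_n$ no longer describes a half-space. Matsushita and Takahashi [2], building on [3], recovered half-spaces by replacing (1) with (2) for $f=\frac12\|\cdot\|^2$. Reich and Sabach [4] worked with more general Legendre functions. A recent account of this theory is [5].

In 2021, Bokodisa, Jolaoso and Aphane [6] proposed a parallel hybrid method for equilibrium problems and Bregman relatively nonexpansive mappings $T_1,\dots,T_M:E\to E$. From an extragradient point $\bar z_n$, it forms

$$u_n^j=\nabla f^*\big(\alpha_n\nabla f(\bar z_n)+(1-\alpha_n)\nabla f(T_j\bar z_n)\big),\qquad C_n=\{z:D_f(z,\bar u_n)\le D_f(z,x_n)\}, \tag{3}$$

where $\bar u_n$ is the point $u_n^j$ farthest from $x_n$. In their Example 2, property (2) is inferred from (1), and the method is run with two different functions $f$. The inference is correct for the squared Euclidean norm, but not for the entropy (see Example 1 below). However, the method leaves the choice of $f$ to the user, which suggests the following question.

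**Question.** *Is every nonexpansive mapping with a fixed point Bregman relatively nonexpansive for some $f$, which may depend on the mapping?*

This is a converse problem in the spirit of Bessaga's converse to the contraction principle [7]. A positive answer would make half-space methods available for nonexpansive mappings in Banach spaces.

The closest result we know is due to Takahashi and Yao [8]. They showed that a positively homogeneous nonexpansive self-mapping of a closed convex cone in a smooth space satisfies (2) for $f=\frac12\|\cdot\|^2$, with the arguments of $D_f$ exchanged. On the negative side, (2) forces $F(T)$ to be convex, but so does (1) when $E$ is strictly convex. We know of no earlier obstruction that applies to every $f$ in smooth, strictly convex spaces.

In this paper, we find such an obstruction on the flat parts of $F(T)$. In dimension at least three, it shows that the answer is positive for all $T:C\to E$ only in Hilbert spaces. We also obtain counterexamples among self-mappings of $L^p$, settle the question for pairs of self-mappings in all Banach spaces, and give a positive result for affine fixed point sets.

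## 2. Preliminaries

A *kernel* is a strictly convex, Gâteaux differentiable function $f$ on an open convex set $U\subset E$. Its Bregman distance is

$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

When $f$ is used with a mapping $T$, we require $C\cup T(C)\subset U$. No growth or uniformity condition is imposed, so all the functions admitted in [6] are kernels.

We consider three conditions, each required for all $x\in C$ and $z\in F(T)$:

- **B1.** $D_f(z,Tx)\le D_f(z,x)$;
- **B2.** $D_f(z,Tx)\le D_f(z,x)+\kappa D_f(x,Tx)$, for some constant $\kappa\ge0$;
- **B3.** $D_f(Tx,z)\le D_f(x,z)$.

**Definition 1.** *The mapping $T$ is Bregman relatively nonexpansive for $f$ if (B1) holds and if $x_n\rightharpoonup x$ and $\|x_n-Tx_n\|\to0$ together imply $x\in F(T)$.*

Condition (B2) is weaker than (B1) and includes the Bregman analogue of demicontractivity. Condition (B3) is the right-hand version studied in [9]. It is equivalent to

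$$f(x)-f(Tx)\ge\langle\nabla f(z),x-Tx\rangle. \tag{4}$$

On a finite-dimensional subspace $Y$, a kernel is continuously differentiable. Hence

$$D_f(y,x)=o(\|y-x\|)\quad\text{uniformly on compact subsets of }U\cap Y. \tag{5}$$

The function $z\mapsto D_f(z,x)-D_f(z,y)$ is affine, with gradient $\nabla f(y)-\nabla f(x)$. Therefore, if $D_f(z,y)\le D_f(z,x)+\gamma$ holds at both points $z=q\pm b$, then

$$|\langle\nabla f(x)-\nabla f(y),b\rangle|\le D_f(q,x)+\gamma. \tag{6}$$

The space $E$ is *smooth* if each $x\ne0$ has a unique functional $j(x)$ of norm one with $\langle j(x),x\rangle=\|x\|$. In that case, $j$ is the derivative of the norm, and $\langle j(x),v\rangle=0$ exactly when $\|x+tv\|\ge\|x\|$ for all $t$. We call $E$ a Hilbert space when its given norm comes from an inner product.

**Lemma 1** (Blaschke–Kakutani [10]; James [11]). *Let $\dim E\ge3$. Then $E$ is a Hilbert space if either of the following holds:*

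1. *every two-dimensional subspace is the range of a projection of norm one;*
2. *$E$ is smooth, and $\langle j(a),b\rangle=0$ implies $\langle j(b),a\rangle=0$ for all nonzero $a,b$.*

We use the following consequence of Mignot's differentiability theorem.

**Lemma 2** ([12]). *Let $A$ be a monotone set-valued operator on $\mathbb R^n$ with nonempty values on an open set $W$. For almost every $w\in W$, the set $Aw$ is a singleton $\{y\}$, and there is $K>0$ such that $|y'-y|\le K|w'-w|$ for all $w'$ near $w$ and all $y'\in Aw'$.*

**Lemma 3** (Browder [13]; Bruck [14]).

1. *If $E$ is uniformly convex and $T:C\to E$ is nonexpansive, then $x_n\rightharpoonup x$ and $\|x_n-Tx_n\|\to0$ imply $Tx=x$.*
2. *If $E$ is uniformly convex and $T:E\to E$ is nonexpansive with $F(T)\neq\emptyset$, then there is a nonexpansive retraction of $E$ onto $F(T)$.*
3. *In a strictly convex space, the mean of finitely many nonexpansive mappings with a common fixed point fixes only their common fixed points.*

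The last lemma is standard in the study of nonexpansive retracts (cf. [15]).

**Lemma 4.** *Let $E$ be smooth, $\nu\in E^*$ and $c\in\mathbb R$. Suppose that $\langle\nu,v\rangle>0$ and that $\langle j(b),v\rangle=0$ for every nonzero $b\in\ker\nu$. Then*

$$x\mapsto x-\frac{(\langle\nu,x\rangle-c)_+}{\langle\nu,v\rangle}\,v$$

*is a nonexpansive retraction onto the half-space $\{x:\langle\nu,x\rangle\le c\}$.*

**Proof.** If two points differ by $b+tv$ with $b\in\ker\nu$, their images differ by $b+\theta tv$ for some $\theta\in[0,1]$. Since $\|b\|\le\|b+tv\|$, convexity gives $\|b+\theta tv\|\le\|b+tv\|$. $\square$

## 3. Results

In this section, we first derive a necessary condition on $f$ and then construct mappings for which it cannot be met. Two objects are used throughout. The first is the function

$$\psi(d)=\tfrac d4\,(2+\sin\log d)\quad(d>0),\qquad \psi(d)=0\quad(d\le0).$$

It is nondecreasing and 1-Lipschitz. The ratio $\psi(d)/d$ takes each of the values $\frac14$ and $\frac34$ along a sequence $d\downarrow0$.

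The second is the polytope

$$P=\{x\in\mathbb R^3:\ x_{i+1}\le2x_i,\ \ 3x_i+2x_{i+1}\le14,\ \ i=1,2,3\}, \tag{7}$$

with indices modulo 3. It is a bipyramid with six triangular facets. Its apexes are $0$ and $\frac{14}5(1,1,1)$, and its other vertices are

$$z^1=(4,1,2),\qquad z^2=(2,4,1),\qquad z^3=(1,2,4).$$

Before giving the proofs, we relate the results to earlier work.

- (i) Classical characterizations of Hilbert spaces through nonexpansive mappings, such as [16,17], concern a distance fixed in advance. Here the distance may be chosen after the mapping.
- (ii) Theorems 1 and 2 exclude (B3) as well as (B1) and (B2). Thus the homogeneity assumption in [8] cannot be removed, even by changing $f$.
- (iii) In Theorem 2, the triangular facets prescribe the ratios between the increments of $\nabla f$ along adjacent edges. Propagating such ratios through triangles is an idea from the theory of indecomposable polytopes [18].

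**Lemma 5.** *Let $G\subset F(T)$ be a finite-dimensional convex set that is open in its affine hull. Let $v,w\in E$ and $d_n\downarrow0$. Suppose that, on each compact subset of $G$ and for all large $n$,*

$$T(q+d_nv)=q+d_nw .$$

*If a kernel $f$ satisfies (B2) or (B3), then $\langle\nabla f(\cdot),v-w\rangle$ is constant on $\overline G$.*

**Proof.** The functions

$$H_n(q)=\frac{f(q+d_nv)-f(q+d_nw)}{d_n}$$

converge to $H(q)=\langle\nabla f(q),v-w\rangle$. Under (B3), inequality (4) gives $H(q)\ge H(z)$ for all $q,z\in G$, so $H$ is constant on $G$.

Under (B2), apply (6) with $x=q+d_nv$, $y=Tx$ and $\gamma=\kappa D_f(x,y)$. By (5), its right-hand side is $o(d_n)$. Hence the derivatives of $H_n$ along $G$ tend to zero locally uniformly, and $H$ is again constant on $G$. Continuity extends the conclusion to $\overline G$. $\square$

**Lemma 6.** *If $E$ is not smooth, there is a nonexpansive $T:E\to E$, with a line as its fixed point set, that satisfies none of (B1)–(B3) for any kernel.*

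**Proof.** Let $\phi_1\ne\phi_2$ be norming functionals of a unit vector $e$, and put

$$Tx=\big(\phi_1(x)+\psi(\phi_2(x)-\phi_1(x))\big)e .$$

Then $Tx-Ty=\big((1-\theta)\phi_1+\theta\phi_2\big)(x-y)\,e$ for some $\theta\in[0,1]$. Thus $T$ is nonexpansive, and $F(T)=\mathbb Re$.

Choose $v$ with $\phi_1(v)=0$ and $\phi_2(v)=1$. For $q\in\mathbb Re$, we have $T(q+dv)=q+\psi(d)e$. If (B2) or (B3) held, Lemma 5 would make $\langle\nabla f,v-\theta e\rangle$ constant on $\mathbb Re$ for both $\theta=\frac14$ and $\theta=\frac34$. Then $f$ would be affine on this line, contrary to strict convexity. $\square$

In a smooth space, we need contractions that fix a line in a plane and move the rest of that plane out of it. The next lemma provides them with no assumption on the curvature of the norm.

**Lemma 7.** *Let $Y$ be a smooth three-dimensional space that is not a Hilbert space. There are a two-dimensional subspace $\Pi$, nonzero vectors $a_i,v_i\in\Pi$ and vectors $u_i\in Y\setminus\Pi$, $i=1,2,3$, such that $j(a_1),j(a_2),j(a_3)$ are linearly independent in $Y^*$,*

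$$\ker j(a_i)=\operatorname{span}\{u_i,v_i\},$$

*and*

$$\|\xi a_i+\theta tu_i\|\le\|\xi a_i+tv_i\|,\qquad\forall\,\xi,t\in\mathbb R,\ \theta\in[0,1]. \tag{8}$$

**Proof.** *Step 1: choice of the plane.* By Lemma 1, some plane $\Pi_0$ is not the range of a projection of norm one. The functionals $j(a)$, $a\in\Pi_0\setminus\{0\}$, span $Y^*$. Otherwise they would annihilate a nonzero vector, necessarily outside $\Pi_0$, and the projection onto $\Pi_0$ along it would have norm one.

Choose $a_1^0,a_2^0,a_3^0\in\Pi_0$ with independent norming functionals. Choose a unit vector $e_1\in\Pi_0$ with $j(e_1)\ne\pm j(a_i^0)$ for all $i$. Complete it to a basis $e_0,e_1$ of $\Pi_0$ and a basis $e_0,e_1,e_2$ of $Y$. After rescaling, $a_i^0=e_0+\eta_ie_1$.

The function $\varphi(\eta,\zeta)=\|e_0+\eta e_1+\zeta e_2\|$ is convex and $C^1$, and $\varphi_\eta\to\pm1$ as $\eta\to\pm\infty$. By smoothness and the choice of $e_1$, the numbers $\pi_i=\varphi_\eta(\eta_i,0)$ lie in $(-1,1)$. The partial inverse [19] of $\nabla\varphi$,

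$$A(\pi,\zeta)=\{(\eta,\varphi_\zeta(\eta,\zeta)):\ \varphi_\eta(\eta,\zeta)=\pi\},$$

is monotone and has nonempty values on $(-1,1)\times\mathbb R$. By Fubini's theorem, there are $\zeta^k\to0$ and $\pi_i^k\to\pi_i$ such that the conclusion of Lemma 2 holds at each $(\pi_i^k,\zeta^k)$.

Let $\eta_i^k$ be the corresponding values of $\eta$, and put $a_i^k=e_0+\eta_i^ke_1+\zeta^ke_2$. The sequence $\{\eta_i^k\}$ is bounded, and each cluster point $\eta$ satisfies $\varphi_\eta(\eta,0)=\pi_i$. Then $\varphi(\cdot,0)$ is affine between $\eta$ and $\eta_i$, so $j(e_0+\eta e_1)=j(a_i^0)$. It follows that $j(a_i^k)\to j(a_i^0)$. Fix $k$ so large that the three functionals $j(a_i^k)$ are independent, and set

$$a_i=a_i^k,\qquad\Pi=\operatorname{span}\{e_0+\zeta^ke_2,\ e_1\}.$$

*Step 2: a local comparison.* Fix $i$, write $a=a_i$, and define

$$\delta(y)=\|y\|-\langle j(a),y\rangle .$$

This function is nonnegative and sublinear, and $\delta(a)=0$. In particular, $t\mapsto\delta(a+ty)$ does not decrease as $t$ moves away from $0$. Moreover, $\delta(a+te_1+\tau e_2)$ is the Bregman distance of $\varphi$ for the increment $(t,\tau)$ at $(\eta_i^k,\zeta^k)$.

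Let $K$ be the constant from Lemma 2. Varying $\pi$ alone shows that a small change $t$ in $\eta$ changes $\varphi_\eta$ by at least $|t|/K$. Hence

$$\delta(a+te_1)\ge t^2/(2K)\quad\text{for small }|t|. \tag{9}$$

Varying $\zeta$ alone gives, for each small $\tau$, a number $\sigma(\tau)$ with

$$|\sigma(\tau)|\le K|\tau|,\qquad\delta(a+\sigma(\tau)e_1+\tau e_2)\le K\tau^2. \tag{10}$$

Indeed, for this increment $\varphi_\eta$ does not change and $\varphi_\zeta$ changes by at most $K|\tau|$. The Bregman distance is at most the pairing of the increment with the change of gradient.

Put $h=e_1+e_2/K$ and $\sigma=\sigma(t/K)$. Since $t-\sigma$ lies between $0$ and $2t$, sublinearity, (9) and (10) give

$$\begin{aligned}\delta(2a+th)&\le\delta\big(a+\sigma e_1+\tfrac tKe_2\big)+\delta\big(a+(t-\sigma)e_1\big)\\&\le t^2/K+\delta(a+2te_1)\le2\,\delta(a+2te_1).\end{aligned}$$

Thus $\delta(a+th)\le\delta(a+4te_1)$ for small $|t|$.

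*Step 3: the global inequality.* If $y-y'\in\mathbb Ra$, then $a+ty-\frac12(a+2ty')$ is a positive multiple of $a$ for small $|t|$. Hence $\delta(a+ty)\le\delta(a+2ty')$ for such $t$.

Let $v$ and $u^0$ be the projections of $e_1$ and $h$ onto $\ker j(a)$ along $a$. Then $0\ne v\in\Pi$ and $u^0\notin\Pi$. There is $t_0>0$ such that

$$\delta(a+tu^0)\le\delta(a+2th)\le\delta(a+8te_1)\le\delta(a+16tv),\qquad|t|\le t_0 .$$

By (9) and the same comparison, $\delta(a+tv)>0$ for $t\ne0$. By convexity, there is therefore $c>0$ with $\delta(a+tv)\ge c|t|$ for $|t|\ge t_0$.

Put $u=\lambda u^0$, where $0<\lambda\le\frac1{16}$ and $\|u\|\le c$. As $\delta(a+tu)\le|t|\,\|u\|$, we obtain $\delta(a+tu)\le\delta(a+tv)$ for every $t$. This means that $\|a+tu\|\le\|a+tv\|$. Homogeneity and continuity give (8) for $\theta=1$. It holds for $\theta=0$ because $v\in\ker j(a)$, and for the remaining $\theta$ by convexity. $\square$

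For the next lemma, let $1<p<\infty$ and $s=p-1$, and write $x^{[s]}=(|x_i|^s\operatorname{sgn}x_i)_i$. This is the gradient of $\Phi(x)=\|x\|^p/p$ on $\ell_p^3$. Each facet normal $\nu$ in (7) has exactly two nonzero coordinates, and therefore

$$\langle\nu,b\rangle=0\ \Longrightarrow\ \langle b^{[s]},\nu^{[s]}\rangle=0. \tag{11}$$

**Lemma 8.** *Let $p\ne2$, and let $T:\ell_p^3\to\ell_p^3$ be nonexpansive with $F(T)=P$. If a kernel $f$ satisfies (B2) or (B3), then $\langle\nabla f(\cdot),\nu^{[s]}\rangle$ is constant on the facet of $P$ with normal $\nu$.*

**Proof.** *Step 1: the orbits have finite length.* Choose a closed ball $B(z_0,\epsilon)\subset P$. Let $x$ range over a bounded set, let $y=Tx\ne x$, and put $e=(x-y)/\|x-y\|$. The quantity

$$\Phi(x-z)-\Phi(y-z)=\|x-y\|\int_0^1\langle\nabla\Phi(y+t(x-y)-z),e\rangle\,dt$$

is nonnegative at $z=z_0+\epsilon e$. By strict monotonicity of $\nabla\Phi$ and compactness, moving $z$ to $z_0$ increases the integrand by at least a constant $c>0$. Hence

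$$c\|x-Tx\|\le\Phi(x-z_0)-\Phi(Tx-z_0).$$

All orbits are bounded. It follows that $Rx=\lim T^nx$ exists, that $R$ is a nonexpansive retraction onto $P$, and that the orbit of $x$ has length $O(\|x-Rx\|)$ on bounded sets.

*Step 2: the retraction near a facet.* Let $G$ be the relative interior of the facet with outward normal $\nu$, and put $L=\ker\nu$ and $v=\nu^{[s]}$. For $q\in G$ and small $d>0$, write

$$R(q+dv)=q+r_d(q)+d\,\theta_d(q)\,v,\qquad r_d(q)\in L .$$

The functions $r_d$ and $\theta_d$ are Lipschitz. The $\theta_d$ are uniformly bounded, and $\theta_d\le0$ because $R$ maps into $P$. All estimates below are locally uniform on $G$.

The plane $L$ has a basis of two disjointly supported unit vectors $b_1,b_2$. For $t>0$, the vector $b=b_1+tb_2$ has no zero coordinate, so $\Phi$ is smooth near its nonzero multiples, with positive definite Hessian. Compare distances to the fixed points $q\mp\epsilon' b$, with $\epsilon'>0$ small. By (11),

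$$\Phi(\epsilon' b)\pm(\epsilon')^s\langle b^{[s]},r_d\rangle\le\Phi(\pm\epsilon' b+r_d+d\theta_dv)\le\Phi(\pm\epsilon' b+dv)=\Phi(\epsilon' b)+O(d^2).$$

Using two values of $t$, we get $r_d=O(d^2)$.

Since $R$ is nonexpansive, $h=\partial_br_d+d\,(\partial_b\theta_d)\,v$ satisfies $\Phi(b+h)\le\Phi(b)$ almost everywhere. For bounded $h$, we also have $\Phi(b+h)\ge\Phi(b)+\langle b^{[s]},h\rangle+c_b\|h\|^2$ with $c_b>0$. Therefore,

$$c_b\|h\|^2\le-\partial_b\langle b^{[s]},r_d\rangle .$$

Multiply by a nonnegative test function and integrate by parts. Since $r_d=O(d^2)$, this gives

$$\partial_b\theta_d=O(1)\ \text{in }L^2_{\rm loc},\qquad\partial_b\langle b^{[s]},r_d\rangle=O(d^2)\ \text{in }L^1_{\rm loc}.$$

In the coordinates $b_1,b_2$,

$$\partial_b\langle b^{[s]},r_d\rangle=\partial_1r_d^1+t\,\partial_2r_d^1+t^s\,\partial_1r_d^2+t^{s+1}\,\partial_2r_d^2 .$$

The functions $1,t,t^s,t^{s+1}$ are linearly independent because $s\ne1$. Hence $\nabla r_d=O(d^2)$ in $L^1_{\rm loc}$. Along a sequence $d\downarrow0$, the $\theta_d$ converge weakly in $H^1_{\rm loc}$ to a bounded function $\theta\le0$.

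*Step 3: passage to the limit.* Put $m(q)=\langle\nabla f(q),v\rangle$, $x=q+dv$ and $y=Rx$. Then

$$H_d(q):=\frac{f(x)-f(y)}d=(1-\theta_d(q))\,m(q)+o(1).$$

Under (B3), inequality (4) passes from $T$ to $R$. Dividing it by $d(1-\theta_d(q))$ gives $m(q)\ge m(z)$ for all $q,z\in G$, so $m$ is constant.

Under (B2), note that the orbit of $x$ stays within $O(d)$ of $q$ and has length $O(d)$. Summing (B2) along it and using (5), we get $D_f(z,y)\le D_f(z,x)+o(d)$, uniformly in $z\in P$. By (6), the first term on the right of

$$\partial_bH_d=\frac1d\langle\nabla f(x)-\nabla f(y),b\rangle-\frac1d\langle\nabla f(y),\partial_br_d\rangle-\langle\nabla f(y),v\rangle\,\partial_b\theta_d$$

tends to zero. The second tends to zero in $L^1_{\rm loc}$ by Step 2. In the limit,

$$\nabla\big((1-\theta)m\big)=-m\nabla\theta$$

in the sense of distributions. Thus $(1-\theta)m$ is a locally bounded function in $H^1_{\rm loc}$. Since $1-\theta\ge1$, the quotient rule applies and gives $\nabla m=0$. In both cases, continuity extends the conclusion to the closed facet. $\square$

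We now prove the main result.

**Theorem 1.** *Let $E$ be a real Banach space with $\dim E\ge3$. The following are equivalent, where $C$ ranges over the nonempty closed convex subsets of $E$:*

1. *$E$ is a Hilbert space;*
2. *every nonexpansive $T:C\to E$ with a fixed point is Bregman relatively nonexpansive for some kernel;*
3. *every such $T$ satisfies at least one of (B1)–(B3) for some kernel.*

*If $E$ is smooth and strictly convex but not a Hilbert space, statement 3 fails for a mapping defined on a plane whose fixed point set is a triangle.*

**Proof.** Statement 1 implies statement 2, with $f=\frac12\|\cdot\|^2$, by Lemma 3. Statement 2 clearly implies statement 3.

Suppose that $E$ is not a Hilbert space. By Lemma 6, we may assume that it is smooth. The parallelogram law fails in some three-dimensional subspace $Y$, to which we apply Lemma 7. The vectors $a_i$ are pairwise nonparallel, so there is a triangle $\Delta\subset\Pi$ whose $i$th side is parallel to $a_i$. Changing the signs of both $u_i$ and $v_i$ if necessary, we may assume that $v_i$ points out of $\Delta$ across that side.

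Each point of $\Pi$ is uniquely of the form $q+dv_i$, with $q$ on the line containing the $i$th side. Define

$$T_i(q+dv_i)=\begin{cases}q+dv_i,&d\le0,\\ q+\psi(d)u_i,&d\ge0,\end{cases}\qquad T=\tfrac13(T_1+T_2+T_3).$$

By (8), $T_i$ is nonexpansive on each of the two closed half-planes, and hence on $\Pi$. Thus $T:\Pi\to Y$ is nonexpansive and fixes every point of $\Delta$. If $E$ is strictly convex, Lemma 3 gives $F(T)=\Delta$.

Let $q$ lie in a compact subset of the relative interior of the $i$th side. For small $d>0$, the other two mappings fix $q+dv_i$, so

$$T(q+dv_i)=q+\tfrac23dv_i+\tfrac13\psi(d)u_i .$$

Suppose that a kernel $f$ satisfies (B2) or (B3). By Lemma 5, $\langle\nabla f,v_i-\theta u_i\rangle$ is constant on the $i$th side for $\theta=\frac14$ and for $\theta=\frac34$. These two vectors span $\ker j(a_i)$ in $Y$. Hence the increment of $\nabla f|_Y$ along that side is $\lambda_ij(a_i)$ for some $\lambda_i$, and $\lambda_i\ne0$ by strict convexity of $f$.

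The increments around the triangle add up to zero:

$$\lambda_1j(a_1)+\lambda_2j(a_2)+\lambda_3j(a_3)=0\quad\text{in }Y^*.$$

This contradicts the linear independence of the $j(a_i)$. $\square$

The mapping just constructed need not take values in its domain. In $\ell_p^3$, there are counterexamples among self-mappings, and the fixed point set alone is responsible.

**Theorem 2.** *Let $1<p<\infty$ and $p\ne2$. The polytope $P$ is the fixed point set of a piecewise affine nonexpansive mapping $T_0:\ell_p^3\to\ell_p^3$. No nonexpansive $T:\ell_p^3\to\ell_p^3$ with $F(T)=P$ satisfies any of (B1)–(B3) for any kernel.*

**Proof.** By (11) and Lemma 4, each of the six half-spaces in (7) is a nonexpansive retract, with retraction along $\nu^{[s]}$. Let $T_0$ be the mean of these six retractions. By Lemma 3, $F(T_0)=P$.

Now suppose that $F(T)=P$ and that a kernel $f$ satisfies (B2) or (B3). Subtracting a linear function, we may assume that $\nabla f(0)=0$. Each vertex $z^i$ lies on two of the three facets through $0$. Lemma 8 therefore gives

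$$\nabla f(z^1)=\lambda_1(4^s,1,2^s),\qquad\nabla f(z^2)=\lambda_2(2^s,4^s,1),\qquad\nabla f(z^3)=\lambda_3(1,2^s,4^s).$$

Each $\lambda_i$ is positive, since $\langle\nabla f(z^i),z^i\rangle>0$.

The facet $3x_i+2x_{i+1}=14$ contains $z^i$ and $z^{i+1}$. Applying Lemma 8 to it and dividing by $2^s$, we obtain

$$(6^s+1)\,\lambda_i=(3^s+4^s)\,\lambda_{i+1},\qquad i=1,2,3. \tag{12}$$

Summing over $i$ yields

$$0=6^s+1-3^s-4^s=(2^s-1)(3^s-2^s-1).$$

As $s>0$, this means that $(2/3)^s+(1/3)^s=1$. Hence $s=1$, that is, $p=2$, a contradiction. $\square$

The parallel method (3) needs one kernel for all of its mappings. For two mappings, no restriction on the dimension is needed, and self-mappings suffice.

**Theorem 3.** *A real Banach space $E$ is a Hilbert space if and only if, for any two nonexpansive mappings $T_1,T_2:E\to E$ with a common fixed point, there is one kernel for which both satisfy (B1).*

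**Proof.** Only sufficiency needs a proof, and we may assume that $\dim E\ge2$. By Lemma 6, $E$ is smooth.

For a unit vector $a$, the projection $S_ax=\langle j(a),x\rangle a$ is nonexpansive and fixes $\mathbb Ra$. Suppose that it satisfies (B1) for $f$. Letting $b$ in (6) be a large multiple of $a$ gives

$$\langle\nabla f(x),a\rangle=\langle\nabla f(S_ax),a\rangle,\qquad\forall x\in E. \tag{13}$$

Consequently, for each unit vector $b\in\ker j(a)$, there are differentiable, strictly convex functions $g,h$ with

$$f(\xi a+\eta b)=g(\xi)+h(\eta). \tag{14}$$

First, take a common kernel for $S_a$ and $S_b$. Applying (13) to $S_b$ at $x=a$ gives $h'(0)=h'(\langle j(b),a\rangle)$. Hence $\langle j(b),a\rangle=0$. If $\dim E\ge3$, Lemma 1 completes the proof.

Now let $\dim E=2$. The symmetry just proved makes $E$ strictly convex. Indeed, if the unit sphere contained a nontrivial segment $[a,a']$, then $j(a-a')$ would annihilate both $a$ and $a'$.

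Fix $a,b$ as above and use the coordinates $(\xi,\eta)$. The functional $j(a+\sigma b)$ is a positive multiple of $(1,\omega(\sigma))$, where $\omega$ is continuous and $\omega(\sigma)$ has the sign of $\sigma$.

Take $\sigma_1,\sigma_3>0>\sigma_2,\sigma_4$ with $\sigma_1\sigma_3=\sigma_2\sigma_4$. Draw lines with slopes $\sigma_1,\dots,\sigma_4$ through $(-1,1)$, $(1,1)$, $(1,-1)$ and $(-1,-1)$, respectively. Each line touches the square $[-1,1]^2$ only at its corner. By Lemma 4, the half-plane it bounds that contains the square is a nonexpansive retract, with retraction along $\ker j(a+\sigma_ib)$.

Let $T_2$ be the mean of these four retractions. Both $S_a$ and $T_2$ fix $0$, so they have a common kernel $f$. By Lemma 5, the increments of $\nabla f$ along the $i$th line, near its corner, are multiples of $(1,\omega(\sigma_i))$.

Move the two left corners along their lines so that $\xi$ changes by a small $t\ne0$. Move the two right corners so that $\xi$ changes by $t'=\sigma_1t/\sigma_2$. Since $\sigma_1\sigma_3=\sigma_2\sigma_4$, the four points still form a rectangle with sides parallel to the axes. Put

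$$\alpha=g'(-1+t)-g'(-1),\qquad\beta=g'(1+t')-g'(1).$$

Both numbers are nonzero. By (14), the increments of $h'$ at the top and at the bottom give $\omega(\sigma_1)\alpha=\omega(\sigma_2)\beta$ and $\omega(\sigma_3)\beta=\omega(\sigma_4)\alpha$. Therefore,

$$\omega(\sigma_1)\,\omega(\sigma_3)=\omega(\sigma_2)\,\omega(\sigma_4).$$

It follows that $\omega(\sigma)\omega(\tau)=\omega(1)\omega(\sigma\tau)$ for $\sigma,\tau>0$, and that $\omega$ is odd. By continuity, $\omega(\sigma)=c|\sigma|^r\operatorname{sgn}\sigma$ with $c,r>0$.

The function $|\xi|^{r+1}+c|\eta|^{r+1}$ now has its gradient parallel to $j$, so it is constant on the unit circle. This identifies $E$ with $\ell_{r+1}^2$, with $a$ as a coordinate vector. In particular, the unit circle has contact of order $r+1$ with its tangent at $a$. At a point off the axes, the order of contact is $2$. Repeating the argument with such a point in place of $a$ identifies $E$ with $\ell_2^2$. $\square$

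When the fixed point set is affine, a suitable kernel does exist.

**Theorem 4.** *Let $E$ be uniformly convex and uniformly smooth. Let $T:E\to E$ be nonexpansive, and suppose that $F(T)$ is an affine subspace containing $z_0$. Then the nonexpansive retraction $R$ onto $F(T)$ is unique and affine, and $T$ is Bregman relatively nonexpansive for*

$$f(x)=\tfrac12\|Rx-z_0\|^2+\tfrac12\|x-Rx\|^2 .$$

*This function is Legendre and coercive. On bounded sets, it is bounded, totally convex and uniformly Fréchet differentiable.*

**Proof.** We may take $z_0=0$ and put $L=F(T)$. If $S$ is nonexpansive and fixes $L$, then $\|Sx+tz\|\le\|x+tz\|$ for $z\in L\setminus\{0\}$ and all $t$. Letting $t\to\pm\infty$ gives $\langle j(z),Sx-x\rangle=0$. Thus $x-Sx$ belongs to

$$N=\bigcap_{z\in L\setminus\{0\}}\ker j(z),$$

and $L\cap N=\{0\}$.

Apply this to a retraction $R$ given by Lemma 3. We find that $E=L\oplus N$ and that $R$ is the linear projection onto $L$ along $N$. Applying it to $T$ gives $RT=R$.

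The map $x\mapsto(Rx,x-Rx)$ embeds $E$ isomorphically in $E\oplus_2E$. Hence $2f$ is the square of an equivalent norm that is uniformly convex and uniformly smooth, and $f$ has the stated properties. For $z\in L$,

$$D_f(z,x)=D_{\frac12\|\cdot\|^2}(z,Rx)+\tfrac12\|x-Rx\|^2 .$$

Replacing $x$ by $Tx$ leaves the first term unchanged. It does not increase the second, since $\|Tx-RTx\|=\|Tx-TRx\|\le\|x-Rx\|$. This proves (B1), and Lemma 3 completes the proof. $\square$

We close this section with two consequences of Theorem 2.

**Corollary 1.** *Let $1<p<\infty$ and $\dim L^p(\mu)\ge3$. Every nonexpansive self-mapping of $L^p(\mu)$ with a fixed point is Bregman relatively nonexpansive for some kernel if and only if $p=2$.*

**Proof.** Averaging over three disjoint sets of finite positive measure defines a projection $S$ of norm one onto an isometric copy of $\ell_p^3$. For $p\ne2$, a kernel for $T_0S$ would restrict to a kernel for $T_0$. $\square$

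**Corollary 2.** *Let $T$ be any nonexpansive self-mapping of $\ell_p^3$ with $F(T)=P$, where $1<p<\infty$ and $p\ne2$. Apply Algorithm 1 of [6] to $T$, with $C=E$, the zero bifunction, and any function $f$ admitted there. Then there is a starting point for which the first half-space $C_0$ in (3) excludes a solution, whatever the value of $\alpha_0\in(0,1)$.*

**Proof.** Here $\bar z_0=x_0$. The expression

$$\alpha_0D_f(z,x_0)+(1-\alpha_0)D_f(z,Tx_0)-D_f(z,\bar u_0)$$

does not depend on $z$. Taking $z=x_0$ bounds it by $(1-\alpha_0)D_f(x_0,Tx_0)$. Hence

$$D_f(z,\bar u_0)-D_f(z,x_0)\ge(1-\alpha_0)\big[D_f(z,Tx_0)-D_f(z,x_0)-D_f(x_0,Tx_0)\big].$$

Since (B2) fails for $\kappa=1$, the bracket is positive for some $x_0$ and some $z\in P$. $\square$

## 4. Examples

In this section, we illustrate the results with explicit mappings.

**Example 1.** *Let $m\ge2$, let $f(x)=\sum_ix_i\log x_i$ on the open positive orthant of $\mathbb R^m$, and let $T$ be the Euclidean projection onto a ball whose boundary meets that orthant, as in Example 2 of [6].*

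Let $q$ be a boundary point in the orthant, with outer normal $n$. Then $T(q+dn)=q$ for $d>0$. Dividing (2) by $d$ and letting $d\downarrow0$ gives

$$\langle\nabla^2f(q)n,z-q\rangle\le0$$

for all $z$ in the ball near $q$. Thus $(n_i/q_i)_i$ must be parallel to $n$. This fails whenever the $n_i$ are nonzero and the $q_i$ are not all equal. So $T$ is nonexpansive but does not satisfy (2) for the entropy.

**Example 2.** *In $\ell_3^3$, with coordinate vectors $e_i$, the mapping of Theorem 2 is*

$$T_0x=x-\frac1{54}\sum_{i=1}^3(x_{i+1}-2x_i)_+\,(e_{i+1}-4e_i)-\frac1{210}\sum_{i=1}^3(3x_i+2x_{i+1}-14)_+\,(9e_i+4e_{i+1}).$$

Equation (12) reads $37\lambda_i=25\lambda_{i+1}$. A kernel would therefore need a positive number $\lambda_1$ with $\lambda_1=(37/25)^3\lambda_1$.

**Example 3.** *In $\ell_p^2$, with $1<p<\infty$ and $p\ne2$, let $Tx=\frac{x_1+x_2}2(1,1)$.*

This is the projection $S_a$ with $a$ parallel to $(1,1)$. For $f=\frac12\|\cdot\|^2$, identity (13) at $x=(2,0)$ would give $2=2^{2/p}$, so (B1) fails. The quadratic kernel supplied by Theorem 4 satisfies it. Thus changing the kernel can repair a failure for the usual one.

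## 5. Conclusions

We asked whether nonexpansive mappings can be brought within the scope of Bregman methods by a suitable choice of kernel. For mappings $T:C\to E$ with $\dim E\ge3$, and for pairs of self-mappings with a common fixed point in any dimension, this is always possible only in Hilbert spaces. For $1<p<\infty$, $p\ne2$, it already fails for one piecewise affine self-mapping of $\ell_p^3$. It is possible for a self-mapping of a uniformly convex, uniformly smooth space whose fixed point set is affine.

Two cases are not settled here. We do not know whether every single nonexpansive mapping with a fixed point in a smooth, strictly convex plane admits a kernel. We also do not know whether Theorem 1 remains true when only self-mappings of $E$ are allowed. Corollary 1 confirms this for the spaces $L^p(\mu)$, $1<p<\infty$.

## References

1. Nakajo, K.; Takahashi, W. Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. *J. Math. Anal. Appl.* **2003**, *279*, 372–379.
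2. Matsushita, S.; Takahashi, W. A strong convergence theorem for relatively nonexpansive mappings in a Banach space. *J. Approx. Theory* **2005**, *134*, 257–266.
3. Butnariu, D.; Reich, S.; Zaslavski, A.J. Asymptotic behavior of relatively nonexpansive operators in Banach spaces. *J. Appl. Anal.* **2001**, *7*, 151–174.
4. Reich, S.; Sabach, S. Two strong convergence theorems for Bregman strongly nonexpansive operators in reflexive Banach spaces. *Nonlinear Anal.* **2010**, *73*, 122–135.
5. Kostecki, R.-P. Vaĭnberg–Brègman relative entropy and quasinonexpansive operators. *arXiv* **2025**, arXiv:2511.14873.
6. Bokodisa, A.T.; Jolaoso, L.O.; Aphane, M. A parallel hybrid Bregman subgradient extragradient method for a system of pseudomonotone equilibrium and fixed point problems. *Symmetry* **2021**, *13*, 216.
7. Bessaga, C. On the converse of the Banach "fixed-point principle". *Colloq. Math.* **1959**, *7*, 41–43.
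8. Takahashi, W.; Yao, J.-C. Weak and strong convergence theorems for positively homogeneous nonexpansive mappings in Banach spaces. *Taiwan. J. Math.* **2011**, *15*, 961–980.
9. Martín-Márquez, V.; Reich, S.; Sabach, S. Right Bregman nonexpansive operators in Banach spaces. *Nonlinear Anal.* **2012**, *75*, 5448–5465.
10. Kakutani, S. Some characterizations of Euclidean space. *Jpn. J. Math.* **1939**, *16*, 93–97.
11. James, R.C. Inner products in normed linear spaces. *Bull. Am. Math. Soc.* **1947**, *53*, 559–564.
12. Mignot, F. Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.* **1976**, *22*, 130–185.
13. Browder, F.E. Semicontractive and semiaccretive nonlinear mappings in Banach spaces. *Bull. Am. Math. Soc.* **1968**, *74*, 660–665.
14. Bruck, R.E. Properties of fixed-point sets of nonexpansive mappings in Banach spaces. *Trans. Am. Math. Soc.* **1973**, *179*, 251–262.
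15. Davis, W.; Enflo, P. Contractive projections on $\ell_p$ spaces. In *Analysis at Urbana I*; Cambridge University Press: Cambridge, UK, 1989; pp. 151–161.
16. Phelps, R.R. Convex sets and nearest points. *Proc. Am. Math. Soc.* **1957**, *8*, 790–797.
17. de Figueiredo, D.G.; Karlovitz, L.A. On the radial projection in normed spaces. *Bull. Am. Math. Soc.* **1967**, *73*, 364–368.
18. Shephard, G.C. Decomposable convex polyhedra. *Mathematika* **1963**, *10*, 89–95.
19. Spingarn, J.E. Partial inverse of a monotone operator. *Appl. Math. Optim.* **1983**, *10*, 247–265.
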